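# The maximum principle for nonsmooth continuous Roesser systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal control of the continuous Roesser model with data uniformly Lipschitzian in the state, finitely many integral equality and inequality constraints, and no convexity. If the data are directionally differentiable in the state along the optimal process, the maximum principle holds in Clarke's form. For general Lipschitzian data it is false: in an example with a single nonsmooth term, no integrable coefficient can serve as the derivative of that term. The principle becomes true once the horizontal and vertical adjoint variables are randomized independently. Conversely, in the absence of constraints, the mean of every randomized adjoint is the only possible multiplier in a suitable problem.

**Keywords:** Two-dimensional systems, Roesser model, maximum principle, generalized gradients, Young measures.

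## 1. Introduction

This paper determines in what form Pontryagin's maximum principle holds for the continuous Roesser system

$$\partial_s x^h=\varphi^h(s,t,x^h,x^v,u),\qquad \partial_t x^v=\varphi^v(s,t,x^h,x^v,u)$$

when the data are only Lipschitzian in the state. The model includes the Goursat–Darboux equation $z_{st}=g(s,t,z,z_s,z_t,u)$, with $x^h=(z,z_t)$ and $x^v=z_s$.

For smooth Goursat–Darboux systems the principle is classical (Plotnikov and Sumin, 1972; Suryanarayana, 1973). For ordinary differential equations, Warga (1975) and Clarke (1976) removed the smoothness assumption. Studniarski (1998) treated the nonsmooth discrete Roesser model. He obtained adjoint inclusions in terms of partial generalized gradients, and a maximum condition when the dynamics are affine and the cost is convex in the control.

For distributed systems with nonsmooth dynamics, the usual method is to smooth the data and pass to the limit by compactness (Tiba, 1990; Meyer and Susu, 2017). A recent principle for continuity equations (Urrea and Treumún, 2026) admits nonsmooth functionals but keeps the dynamics smooth. The Roesser model lacks the required compactness. Its horizontal adjoint is regular in $s$ only, so it can oscillate in $t$ together with the derivatives of the smoothed data. We know of no earlier maximum principle for this model with Lipschitzian dependence on the whole state.

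We assume throughout that the data are uniformly Lipschitzian in the state and that there are finitely many constraints. The results are as follows.

- A maximum principle always holds with *randomized* adjoints, in which horizontal and vertical lines carry independent random labels (Theorem 3.1).
- If the data are directionally differentiable in the state along the optimal process, an ordinary adjoint exists (Theorem 4.1). Equality constraints are allowed, and neither convexity nor a constraint qualification is needed.
- Without such an assumption an ordinary adjoint may fail to exist, even under Studniarski's convexity hypotheses (Theorem 5.1). For unconstrained problems, the mean of every randomized adjoint actually occurs as the only possible multiplier (Theorem 5.2).

Several ideas come from earlier work. Section 3 uses smoothing as in Warga (1975), the variational principle of Ekeland (1974), and the independence of oscillations carried by two families of characteristics (McLaughlin, Papanicolaou and Tartar, 1985). Section 5 exploits the memory effect in homogenization described by Tartar (1989). The main new tool is Lemma 4.1, which produces norm-convergent multipliers without a compactness hypothesis. It extends to minimax values the extraction of multipliers from a value function (Clarke et al., 1998). Its proof combines a sup-convolution, as in Lasry and Lions (1986), with a version of the monotonicity trick of Struwe (1988) in infinitely many parameters.

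## 2. Definitions and preliminaries

We write $(\cdot\mid\cdot)$ for inner products and $C$ for constants that may change from line to line.

Let $g$ be a map between Euclidean spaces with Lipschitz constant $L$. Its *generalized Jacobian* $\partial g(x)$ is the convex hull of the limits of $\nabla g(x_\nu)$ as $x_\nu\to x$ through points of differentiability. It is nonempty, compact and upper semicontinuous in $x$, and $\partial(c\mid g)(x)=\partial g(x)^Tc$ for every vector $c$ (Clarke, 1983, Section 2.6).

Let $g^\delta$ be the convolution of $g$ with a standard mollifier supported in the ball of radius $\delta$. Then $|g^\delta-g|\le L\delta$, and $\nabla g^\delta$ has Lipschitz constant at most $CL/\delta$. Since $\nabla g^\delta(y)$ is an average of Jacobians at points near $y$,

$$\operatorname{dist}(\nabla g^\delta(y),\partial g(x))\to0\quad\text{as }(y,\delta)\to(x,0).\tag{1}$$

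Moreover, $\partial g(x)$ is the convex hull of the limit points of these matrices. Hence it depends measurably on any parameter on which $g$ and $x$ depend measurably.

Put $I=[0,1]$, $Q=I^2$ and $n=n_1+n_2$. Vectors of $\mathbb R^n$ are written $x=(x^h,x^v)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, and $Dx:=(\partial_sx^h,\partial_tx^v)$. For functions on $Q$, let

$$(Vw)(s,t):=\Big(\int_0^sw^h(\sigma,t)\,d\sigma,\ \int_0^tw^v(s,\tau)\,d\tau\Big).$$

The adjoint operator $V^*$ is given by the integrals over $[s,1]$ and $[t,1]$. For functions on $Q\times I^2$, let

$$(\widetilde Vw)(s,t,\alpha,\beta):=\Big(\int_s^1\!\!\int_0^1w^h(\sigma,t,\alpha,\beta')\,d\beta' d\sigma,\ \int_t^1\!\!\int_0^1w^v(s,\tau,\alpha',\beta)\,d\alpha' d\tau\Big).$$

**LEMMA 2.1** *Let $\mathcal V$ be one of $V,V^*,\widetilde V$, and let $1\le q\le\infty$. Let $g(\cdot,y)$ be measurable and $L$-Lipschitzian in $y\in\mathbb R^n$, and let $\xi,g(\cdot,0)\in L^q$. Then the equation $y=\xi+\mathcal Vg(\cdot,y)$ has a unique solution in $L^q$. For every $z\in L^q$,*

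$$\|y-z\|_q\le C\,\|z-\xi-\mathcal Vg(\cdot,z)\|_q,$$

*where $C$ depends only on $L$.*

**Proof.** Use the norm $\|e^{-\kappa(s+t)}y\|_q$ for $V$, and $\|e^{\kappa(s+t)}y\|_q$ for the other two operators. By the inequalities of Young and Jensen, $\mathcal V$ has norm at most $2/\kappa$. For $\kappa>4L$ the equation is a fixed point problem for a contraction with constant $1/2$. ∎

Fix an integer $k\ge0$. For a vector or matrix with $n+k+1$ rows, the superscripts $\varphi$ and $f$ denote the first $n$ and the last $k+1$ rows. Given $\lambda\in\mathbb R^{k+1}$ and $p\in\mathbb R^n$, put $\hat p:=(p,-\lambda)$.

Let $A$ be a bounded measurable field of $(n+k+1)\times n$ matrices on $Q$. The *ordinary adjoint* of $(A,\lambda)$ is the solution of $p=V^*(A^T\hat p)$, that is,

$$-Dp=A^T\hat p,\qquad p^h(1,t)=0,\quad p^v(s,1)=0.\tag{2}$$

If $w\in L^1$ and $y=V(A^\varphi y+w^\varphi)$, then $\int_Q(p\mid Dy)=\int_Q(\hat p\mid Ay)$. This gives the duality formula

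$$\Big(\lambda\ \Big|\ \int_Q(A^fy+w^f)\Big)=-\int_Q(\hat p\mid w).\tag{3}$$

If $A$ is a bounded measurable field on $Q\times I^2$, the *randomized adjoint* of $(A,\lambda)$ is the solution of $p=\widetilde V(A^T\hat p)$, that is,

$$\begin{aligned}-\partial_sp^h(s,t,\alpha)&=\int_0^1(A^T\hat p)^h\,d\beta,&\quad p^h(1,t,\alpha)&=0,\\ -\partial_tp^v(s,t,\beta)&=\int_0^1(A^T\hat p)^v\,d\alpha,&\quad p^v(s,1,\beta)&=0.\end{aligned}\tag{4}$$

Here $\alpha$ is the label of a horizontal line and $\beta$ that of a vertical line. The *mean* of $p$ is $\bar p:=\iint p\,d\alpha\,d\beta$. By Lemma 2.1, adjoints of both kinds are bounded in terms of $\|A\|_\infty$ and $|\lambda|$.

## 3. Necessary conditions for Lipschitzian data

Let $U$ be a separable metric space. A *control* is a measurable map $u:Q\to U$. Consider the system

$$Dx=\varphi(s,t,x,u),\qquad x^h(0,t)=\xi^h(t),\quad x^v(s,0)=\xi^v(s),\tag{5}$$

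with bounded measurable boundary data. It is understood as $x=\xi+V\varphi(\cdot,x,u)$. Define

$$J(u)=(J_0(u),\dots,J_k(u)):=\int_Qf(s,t,x,u).$$

We make the following assumption on $F:=(\varphi,f):Q\times\mathbb R^n\times U\to\mathbb R^{n+k+1}$.

**(A)** $F$ is measurable in $(s,t)$, continuous in $u$ and $L$-Lipschitzian in $x$, and $|F(s,t,0,u)|\le L$.

The arguments $(s,t)$ will often be omitted. The controls form a complete metric space under $d(u,v):=\operatorname{meas}\{u\ne v\}$ (Ekeland, 1974). By Lemma 2.1, the states $x(u)$ are uniformly bounded and

$$\|x(u)-x(v)\|_1+|J(u)-J(v)|\le C\,d(u,v).\tag{6}$$

The problem is

$$\text{minimize }J_0(u)\ \text{ subject to }\ J_i(u)\le0\ \ (1\le i\le l),\quad J_i(u)=0\ \ (l<i\le k).\tag{7}$$

Local solutions are understood with respect to $d$. For a local solution $\bar u$ with state $\bar x$, let $K(s,t)$ be the generalized Jacobian of $F(s,t,\cdot,\bar u(s,t))$ at $\bar x(s,t)$. The Hamiltonian is

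$$H(x,u,\hat p):=(\hat p\mid F(x,u))=(p\mid\varphi(x,u))-(\lambda\mid f(x,u)).$$

We need a chattering lemma of a familiar type; compare Hante (2015).

**LEMMA 3.1** *Let $u_0,\dots,u_m$ be controls. For $\theta$ in the unit simplex of $\mathbb R^{m+1}$, let $x_\theta$ and $J_\theta$ be the state and the functional obtained on replacing $F(x,u)$ by $\sum_i\theta_iF(x,u_i)$. Then there are controls $u_\theta^N$, $N=1,2,\dots$, continuous in $\theta$, such that $d(u^N_\theta,u_0)\le1-\theta_0$ and $J(u_\theta^N)\to J_\theta$ uniformly in $\theta$.*

**Proof.** Divide $[0,1)$ into consecutive intervals of lengths $\theta_i$. Put $u^N_\theta=u_i$ on the set $E_i$ where the fractional part of $N(s+t)$ lies in the $i$th interval. This fractional part is uniformly distributed. Hence $\operatorname{meas}E_i=\theta_i$, and $\theta\mapsto u_\theta^N$ is Lipschitzian uniformly in $N$.

Let $r_N:=\sum_i(1_{E_i}-\theta_i)F(x_\theta,u_i)$. The Riemann–Lebesgue lemma on horizontal and vertical lines and dominated convergence give $\|Vr_N^\varphi\|_1\to0$ and $\int_Qr_N^f\to0$. By Lemma 2.1, $x(u_\theta^N)\to x_\theta$ in $L^1$, and so $J(u_\theta^N)\to J_\theta$. The convergence is uniform by (6) and equicontinuity. ∎

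**THEOREM 3.1** *Assume (A), and let $\bar u$ be a local solution of (7). Then there are a vector $\lambda$ with*

$$|\lambda|=1,\qquad\lambda_0,\dots,\lambda_l\ge0,\qquad\lambda_iJ_i(\bar u)=0\quad(1\le i\le l),\tag{8}$$

*and a measurable field $A(s,t,\alpha,\beta)\in K(s,t)$, such that the randomized adjoint $p$ of $(A,\lambda)$ satisfies*

$$H(\bar x,\bar u,\hat p)=\max_{u\in U}H(\bar x,u,\hat p)\tag{9}$$

*almost everywhere on $Q\times I^2$. Consequently, the mean $\bar p$ satisfies (9) almost everywhere on $Q$.*

**Proof.** By (6), we may discard the inactive inequalities and give them zero multipliers. Subtracting a constant from $f_0$, we may then assume $J(\bar u)=0$. Put

$$Z:=(-\infty,0]^{l+1}\times\{0\}^{k-l},\qquad\Lambda:=\{\lambda:|\lambda|=1,\ \lambda_0,\dots,\lambda_l\ge0\},$$

and $e_0:=(1,0,\dots,0)$. By optimality, there is $r_0>0$ such that

$$J(u)+\varepsilon e_0\notin Z\quad\text{whenever }\varepsilon>0\text{ and }d(u,\bar u)\le r_0.\tag{10}$$

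*Step 1: approximate adjoints.* Fix a small $\varepsilon>0$ and let $\Gamma(u):=\operatorname{dist}(J(u)+\varepsilon e_0,Z)$. As $\Gamma(\bar u)=\varepsilon$, Ekeland's principle gives a control $u_\varepsilon$ with $d(u_\varepsilon,\bar u)\le\sqrt\varepsilon$ that minimizes $\Gamma+\sqrt\varepsilon\,d(\cdot,u_\varepsilon)$. By (10), $\Gamma(u_\varepsilon)>0$.

Replace $F$ by its mollification $F^\delta$ in $x$. The resulting functionals $J^\delta,\Gamma^\delta$ differ from $J,\Gamma$ by at most $C\delta$. Ekeland's principle, applied to $\Gamma^\delta+\sqrt\varepsilon\,d(\cdot,u_\varepsilon)$, gives a control $u'$ with $d(u',u_\varepsilon)\le2C\delta/\sqrt\varepsilon$ and

$$\Gamma^\delta(u)+2\sqrt\varepsilon\,d(u,u')\ge\Gamma^\delta(u')\quad\text{for all }u.\tag{11}$$

Choose $\delta\le\varepsilon$ so small that $\Gamma^\delta(u')>0$ and $d(u',\bar u)\le2\sqrt\varepsilon$. Then $\operatorname{dist}(\cdot,Z)$ is differentiable at $J^\delta(u')+\varepsilon e_0$, with a gradient $\lambda\in\Lambda$. Let $x'$ be the state of the mollified system for $u'$. Put $A:=\nabla_xF^\delta(x',u')$, and let $p$ be the ordinary adjoint of $(A,\lambda)$.

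Mix $u'$ and an arbitrary control $v$ with weights $1-\theta$ and $\theta$. By Lemma 2.1, the state changes by $O(\theta)$ in $L^\infty$. Taylor's formula and (3) give

$$(\lambda\mid J^\delta_\theta-J^\delta(u'))=-\theta\int_Q(\hat p\mid F^\delta(x',v)-F^\delta(x',u'))+O(\theta^2).$$

By (11) and Lemma 3.1, the integral is at most $2\sqrt\varepsilon$.

Take $\varepsilon=4^{-\nu}$ and denote the resulting objects by $u_\nu,x_\nu,\lambda_\nu,A_\nu,p_\nu$. At almost every point, $u_\nu=\bar u$ for large $\nu$. Along a subsequence, $\lambda_\nu\to\lambda\in\Lambda$, and $x_\nu\to\bar x$ in $L^1$ and almost everywhere. By (1),

$$\int_Q\operatorname{dist}(A_\nu,K)\to0.\tag{12}$$

Moreover, $\int_Q(\hat p_\nu\mid F(\bar x,v)-F(\bar x,\bar u))\le o(1)$ uniformly in $v$. The function

$$\gamma(s,t,\hat p):=\sup_{u\in U}H(\bar x,u,\hat p)-H(\bar x,\bar u,\hat p)\ge0$$

is measurable in $(s,t)$, and convex and Lipschitzian in $\hat p$. The supremum is approached by controls with values in a countable dense subset of $U$. Therefore

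$$\int_Q\gamma(s,t,\hat p_\nu)\to0.\tag{13}$$

*Step 2: passage to the limit.* The arcs $p^h_\nu(\cdot,t)$ vanish at $1$ and have a common Lipschitz constant. They therefore lie in a compact set $X^h\subset C(I;\mathbb R^{n_1})$. Similarly, the arcs $p_\nu^v(s,\cdot)$ lie in a compact set $X^v$. Let $\mu_\nu$ be the image of Lebesgue measure on $Q$ under

$$(s,t)\mapsto\big(t,\ p_\nu^h(\cdot,t);\ s,\ p_\nu^v(s,\cdot);\ A_\nu(s,t)\big).$$

Denote the coordinates in the compact target space by $(t,\pi^h;s,\pi^v;B)$. Along a subsequence, $\mu_\nu\to\mu$ weakly. Since the $(s,t)$-marginal is fixed, integrals converge for all bounded integrands that are measurable in $(s,t)$ and continuous in the other variables (Valadier, 1990).

The first pair of coordinates is a function of $t$ alone, and the second of $s$ alone. The two pairs are thus independent under each $\mu_\nu$, and hence under $\mu$. Let $\mu^h$ and $\mu^v$ be their laws under $\mu$.

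Put $\hat\pi:=(\pi^h(s),\pi^v(t),-\lambda)$. By (12) and (13), we have $B\in K(s,t)$ and $\gamma(s,t,\hat\pi)=0$ $\mu$-almost everywhere. Let $\bar B(t,\pi^h;s,\pi^v)$ be the conditional expectation of $B$ given the other coordinates. By convexity, $\bar B\in K(s,t)$.

Fix $\sigma\in I$ and a continuous function $\psi$ on $I\times X^h$. The equation for $p_\nu^h$ gives, in the limit,

$$\int\psi(t,\pi^h)\,\big[\pi^h(\sigma)-1_{\{s>\sigma\}}(B^T\hat\pi)^h\big]\,d\mu=0.$$

We may replace $B$ by $\bar B$ and $\mu$ by $\mu^h\otimes\mu^v$. Hence, for $\mu^h$-almost all $(t,\pi^h)$,

$$\pi^h(\sigma)=\int_{\{s>\sigma\}}(\bar B^T\hat\pi)^h\,d\mu^v(s,\pi^v).\tag{14}$$

This holds for all rational $\sigma$, and then for all $\sigma$ by continuity. The symmetric identity holds for $\pi^v$.

By disintegration and Lemma 3.22 of Kallenberg (2002), $\mu^h$ is the image of Lebesgue measure under a Borel map $(t,\alpha)\mapsto(t,p^h(\cdot,t,\alpha))$. Likewise, $\mu^v$ is the image under a Borel map $(s,\beta)\mapsto(s,p^v(s,\cdot,\beta))$. Let $A$ be the composition of $\bar B$ with these maps. Then (14) and its counterpart become (4), and $\gamma=0$ becomes (9). The assertion about the mean follows from the convexity of $\gamma$. ∎

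**COROLLARY 3.1** *In Theorem 3.1, suppose that one of the following conditions holds:*

*(a) for almost all $(s,t)$, the rows belonging to $\varphi^h$ are the same in all matrices of $K(s,t)$;*

*(b) for almost all $(s,t)$, the columns belonging to $x^h$ are the same in all matrices of $K(s,t)$.*

*Suppose also that one of them holds with $v$ in place of $h$. Then $\bar p$ is the ordinary adjoint of $(\bar A,\lambda)$, where $\bar A:=\iint A\,d\alpha\,d\beta\in K$.*

**Proof.** In case (b), the first equation in (4) is a linear differential equation for $p^h(\cdot,t,\alpha)$ whose data do not depend on $\alpha$. Hence neither does $p^h$. In both cases, one factor in the product of $p^h$ with its coefficient is independent of the labels. The same holds for $p^v$. Averaging (4) now gives (2). ∎

**REMARK 3.1** *The functionals may also contain edge terms $\int_0^1g(t,x^h(1,t))\,dt$, with $g$ satisfying (A). Continue the system to $1<s<2$ by $\varphi=0$ and $f=g(t,x^h)$, and rescale. The terminal condition becomes $-p^h(1,t,\alpha)\in\partial(\lambda\mid g(t,\cdot))(\bar x^h(1,t))$. Terms on the edge $t=1$ are treated in the same way.*

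## 4. The maximum principle with an ordinary adjoint

Consider the following condition on the optimal process.

**(D)** There is a sequence $\rho_\nu\downarrow0$ such that, for almost all $(s,t)$, the limit

$$F'(s,t,y):=\lim_{\nu\to\infty}\rho_\nu^{-1}\big[F(s,t,\bar x+\rho_\nu y,\bar u)-F(s,t,\bar x,\bar u)\big]$$

exists for every $y\in\mathbb R^n$.

It holds whenever $F$ has one-sided directional derivatives in $x$. This covers Lipschitzian data that are piecewise $C^1$, semialgebraic, or differences of convex functions in the state.

**THEOREM 4.1** *Assume (A), and let $\bar u$ be a local solution of (7) satisfying (D). Then there are a vector $\lambda$ satisfying (8) and a measurable field $A(s,t)\in K(s,t)$ such that the ordinary adjoint $p$ of $(A,\lambda)$ satisfies (9) almost everywhere on $Q$. In particular,*

$$-(\partial_sp^h,\partial_tp^v)\in\partial_xH(\bar x,\bar u,\hat p)\quad\text{almost everywhere}.$$

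Projecting this inclusion onto $x^h$ and $x^v$ gives the continuous counterparts of the adjoint inclusions of Studniarski (1998).

The proof rests on the next lemma. For a compact metric space $\Lambda$ and a convex cone $W\ni0$, let $\Sigma$ be the set of finite sums $\sigma(\lambda)=\sum_i\chi_i(\lambda)w_i$, where $w_i\in W$ and the $\chi_i\ge0$ are continuous on $\Lambda$.

**LEMMA 4.1** *Let $W$ be a convex cone in a separable Hilbert space $X$, and let $\Theta:\Lambda\times X\to\mathbb R$ be continuous. Suppose that its Fréchet gradient $\nabla\Theta(\lambda,w)$ in $w$ exists, is jointly continuous, is bounded by $M>0$, and is $M$-Lipschitzian in $w$. Suppose also that*

$$\inf_{\sigma\in\Sigma}\ \max_{\lambda\in\Lambda}\Theta(\lambda,\sigma(\lambda))>-\infty.\tag{15}$$

*Then the norm closure $\mathcal G$ of $\nabla\Theta(\Lambda\times X)$ contains an element $g$ with $(g\mid w)\ge0$ for all $w\in W$.*

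**Proof.** *Step 1: deformations that create no new gradients.* Let $\mathcal T$ be the set of positive semidefinite self-adjoint operators of norm at most $1/(2M)$. For $T\in\mathcal T$, the equation

$$g=\nabla\Theta(\lambda,w+Tg)$$

has a unique solution $g=g_T(\lambda,w)\in\mathcal G$, by the contraction principle. It is continuous in $(\lambda,w)$, and

$$|g_{T'}(\lambda,w')-g|\le2M\big(|w'-w|+|(T'-T)g|\big).\tag{16}$$

Put $\Theta_T(\lambda,w):=\Theta(\lambda,w+Tg)-\frac12(Tg\mid g)$.

Let $T,T+S\in\mathcal T$ and $y\in X$. The curve $g(r):=g_{T+rS}(\lambda,w+ry)$, $r\in I$, is Lipschitzian, hence differentiable almost everywhere. On differentiating $\Theta_{T+rS}(\lambda,w+ry)$, the terms containing $g'(r)$ cancel. Thus

$$\Theta_{T+S}(\lambda,w+y)-\Theta_T(\lambda,w)=\int_0^1\Big[(g(r)\mid y)+\tfrac12(Sg(r)\mid g(r))\Big]dr.\tag{17}$$

By (16), the right-hand side equals

$$(g\mid y)+\tfrac12(Sg\mid g)+O(|y|^2+\|S\|^2),\tag{18}$$

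where $g=g(0)$ and the constant depends only on $M$. If $S\ge0$ and $y=0$, then $\|S\|\le1/(2M)$, and (16) gives $|Sg(r)|\le2|Sg|$. In this case,

$$0\le\Theta_{T+S}(\lambda,w)-\Theta_T(\lambda,w)\le M|Sg|.\tag{19}$$

By (15), (17) and (19), the function

$$c(T):=\inf_{\sigma\in\Sigma}\max_{\lambda\in\Lambda}\Theta_T(\lambda,\sigma(\lambda))$$

is finite, Lipschitzian and nondecreasing on $\mathcal T$.

*Step 2: choice of the deformation.* Fix an orthonormal basis of $X$. Let $\Pi_m$ be the projection onto the orthogonal complement of its first $m$ vectors. For fixed $T$ and $\sigma$, the set $\{g_T(\lambda,\sigma(\lambda)):\lambda\in\Lambda\}$ is compact, so $\Pi_m\to0$ uniformly on it. Hence (19) gives

$$c(T+\varepsilon\Pi_m)\to c(T)\quad\text{as }m\to\infty,$$

provided $\varepsilon>0$ and $\|T\|+\varepsilon\le1/(2M)$. Since $c$ is Lipschitzian, the convergence is uniform on norm-compact sets of such $T$.

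Put $\varepsilon_j:=2^{-j}/(2M)$. Choose $P_j=\Pi_{m_j}$ inductively, with $m_j$ increasing, so that

$$c\Big(\sum_{i<j}\tau_iP_i+\varepsilon_jP_j\Big)-c\Big(\sum_{i<j}\tau_iP_i\Big)\le2^{-j-1}\varepsilon_j\quad\text{for all }\tau_i\in[0,\varepsilon_i].\tag{20}$$

The function

$$\tau\mapsto c\Big(\sum_j\tau_jP_j\Big)-\sum_j2^{-j}\tau_j$$

is continuous on the compact product $\prod_j[0,\varepsilon_j]$. Let $\tau$ be a maximizer, and put $T:=\sum_j\tau_jP_j$.

We claim that $\tau_j<\varepsilon_j$ for every $j$. If $\tau_j=\varepsilon_j$, replace all $\tau_i$ with $i\ge j$ by zero. By (20) and monotonicity, $c$ decreases by at most

$$\sum_{i\ge j}2^{-i-1}\varepsilon_i=\tfrac23\,2^{-j}\varepsilon_j.$$

The subtracted sum decreases by at least $2^{-j}\varepsilon_j$. This contradicts maximality.

We may therefore increase the first $N$ coordinates of $\tau$ slightly. With $S_N:=P_1+\dots+P_N$, maximality gives, for every $N$,

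$$c(T+rS_N)<c(T)+r\quad\text{for all sufficiently small }r>0.\tag{21}$$

*Step 3: descent.* Consider the decreasing closed sets

$$\mathcal G_N:=\{g\in\mathcal G:(S_Ng\mid g)\le4\}.$$

On $\mathcal G_N$ we have $|g|\le M$ and $|P_jg|^2\le4/j$ for $j\le N$. Therefore every sequence $g_N\in\mathcal G_N$ has a norm-convergent subsequence. Its limit lies in $\mathcal G_\infty:=\bigcap_N\mathcal G_N$, and this set is compact.

Suppose that the lemma is false. Since $W$ is a cone, the open sets $\{g:(g\mid w)<-2\}$, $w\in W$, cover $\mathcal G$. Finitely many of them, given by $w_1,\dots,w_m$, cover $\mathcal G_\infty$. By the preceding paragraph, they cover some $\mathcal G_N$. Fix this $N$ and put

$$y(g):=\sum_{i=1}^m\min\{1,\max\{0,-(g\mid w_i)\}\}\,w_i.$$

The map $y$ is bounded. It satisfies $(g\mid y(g))\le0$ everywhere and $(g\mid y(g))\le-2$ on $\mathcal G_N$. Consequently,

$$(g\mid y(g))-\tfrac12(S_Ng\mid g)\le-2\quad\text{for all }g\in\mathcal G.\tag{22}$$

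For small $r>0$, (21) provides $\sigma\in\Sigma$ with $\Theta_{T+rS_N}(\lambda,\sigma(\lambda))\le c(T)+r$ on $\Lambda$. Put $g(\lambda):=g_T(\lambda,\sigma(\lambda))$ and $\sigma'(\lambda):=\sigma(\lambda)+ry(g(\lambda))$. Then $\sigma'\in\Sigma$. Using (18) twice, and then (22), we obtain

$$\Theta_T(\lambda,\sigma'(\lambda))\le\Theta_{T+rS_N}(\lambda,\sigma(\lambda))-2r+Cr^2\le c(T)-r+Cr^2.$$

Here $C$ does not depend on $r$, $\sigma$ or $\lambda$. For small $r$ this contradicts the definition of $c(T)$. ∎

**Proof of Theorem 4.1.** We keep the normalization and the notation leading to (10).

*Step 1: a smooth model of the first variation.* Let $G(s,t,\cdot)$ be the mollification of $F'(s,t,\cdot)$ with the fixed radius $1$. Then $|G-F'|\le L$, and $\nabla G$ is uniformly Lipschitzian in $y$. Convolving the difference quotients in (D) with the gradient of the mollifier gives

$$\nabla G(s,t,y)=\lim_{\nu\to\infty}\nabla_xF^{\rho_\nu}(s,t,\bar x+\rho_\nu y,\bar u).$$

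By (1), for almost all $(s,t)$,

$$\nabla G(s,t,y)\in K(s,t)\quad\text{for every }y\in\mathbb R^n.\tag{23}$$

Let $X:=L^2(Q;\mathbb R^{n+k+1})$. For $w\in X$, define $y=y(w)$ and $\Psi(w)$ by

$$y=V(G^\varphi(y)+w^\varphi),\qquad\Psi(w):=\int_Q(G^f(y)+w^f).$$

Define $\Psi_0$ in the same way, with $F'$ in place of $G$. By Lemma 2.1, $w\mapsto y(w)$ is Lipschitzian in $L^2$, and $|\Psi-\Psi_0|\le C_0$ on $X$ for some constant $C_0$.

Put $\Theta(\lambda,w):=(\lambda\mid\Psi(w))$ for $\lambda\in\Lambda$. Let $p$ be the ordinary adjoint of $(\nabla G(y(w)),\lambda)$. It is bounded in $L^\infty$, uniformly in $\lambda$ and $w$. When $w$ is replaced by $w+w'$, the Taylor remainder of $G$ has $L^1$ norm $O(\|w'\|_2^2)$. Hence (3) gives

$$\nabla\Theta(\lambda,w)=-\hat p.$$

By Lemma 2.1, this gradient is Lipschitzian in $(\lambda,w)$. Thus $\Theta$ has the regularity required in Lemma 4.1.

Let $W$ be the convex cone generated by the functions

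$$w_v:=F(\bar x,v)-F(\bar x,\bar u),$$

where $v$ runs over all controls.

*Step 2: verification of (15).* Suppose that (15) fails. Then there is $\sigma=\sum_{i=1}^m\chi_iw_{v_i}\in\Sigma$ such that

$$(\lambda\mid\Psi_0(\sigma(\lambda)))<-2\quad\text{for all }\lambda\in\Lambda.\tag{24}$$

Extend the $\chi_i$ by positive homogeneity to the compact convex set

$$\mathcal B:=\{\lambda:|\lambda|\le1,\ \lambda_0,\dots,\lambda_l\ge0\}.$$

For small $\rho$ and $\lambda\in\mathcal B$, mix the controls $v_i$ with weights $\rho\chi_i(\lambda)$ and $\bar u$ with the remaining weight. Denote the mixed data and functional by $F_{\rho,\lambda}$ and $J_{\rho,\lambda}$.

Let $y$ be the bounded state that defines $\Psi_0(\sigma(\lambda))$. By (D) and dominated convergence, along $\rho=\rho_\nu$ we have

$$F_{\rho,\lambda}(\bar x+\rho y)=F(\bar x,\bar u)+\rho\,(F'(y)+\sigma(\lambda))+o(\rho)\quad\text{in }L^1.$$

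By Lemma 2.1, the mixed state is $\bar x+\rho y+o(\rho)$ in $L^1$. It follows that $\rho^{-1}J_{\rho,\lambda}\to\Psi_0(\sigma(\lambda))$. The convergence is uniform on $\mathcal B$, because the mixed functional is Lipschitzian in the weights.

Fix a small $\rho=\rho_\nu$. Lemma 3.1 gives controls $u_\lambda$, continuous in $\lambda\in\mathcal B$, with

$$d(u_\lambda,\bar u)\le r_0,\qquad|\rho^{-1}J(u_\lambda)-\Psi_0(\sigma(\lambda))|\le1.$$

The map $E(\lambda):=\rho^{-1}J(u_\lambda)+e_0$ is continuous, and $(\lambda\mid E(\lambda))<0$ on $\Lambda$ by (24).

Apply Brouwer's theorem to the projection of $\lambda+E(\lambda)$ onto $\mathcal B$. It gives $\lambda^*\in\mathcal B$ such that

$$(\lambda-\lambda^*\mid E(\lambda^*))\le0\quad\text{for all }\lambda\in\mathcal B.$$

Taking $\lambda=0$ shows that $\lambda^*\notin\Lambda$, so $|\lambda^*|<1$. We may then take $\lambda-\lambda^*$ to be any small vector of the polar cone of $Z$. It follows that $E(\lambda^*)\in Z$, contrary to (10).

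*Step 3: conclusion.* By Lemma 4.1 and (23), there are $\lambda_\nu\in\Lambda$ and fields $A_\nu\in K$ whose ordinary adjoints satisfy

$$\hat p_\nu\to\hat p=(p,-\lambda)\ \text{ in the norm of }L^2,\qquad\int_Q(\hat p\mid w_v)\le0\ \text{ for every control }v.$$

Clearly $\lambda\in\Lambda$. As in (13), the inequality gives $\int_Q\gamma(s,t,\hat p)=0$, which is (9).

Along a subsequence, $A_\nu\to A$ weakly\* in $L^\infty$. Since $K$ has closed convex values, $A\in K$ almost everywhere. The strong convergence of $\hat p_\nu$ yields $A_\nu^T\hat p_\nu\to A^T\hat p$ weakly in $L^2$. Therefore $p=V^*(A^T\hat p)$. ∎

## 5. The need for randomization

Both constructions below use the slowly varying function

$$\vartheta(r):=\log\big(1+\log(1/r)\big)\quad(0<r\le1),\qquad\vartheta(r):=0\quad(r>1).$$

It tends to infinity as $r\downarrow0$. For $0<r<\rho\le1$,

$$r|\vartheta'(r)|=e^{-\vartheta(r)},\qquad r\,(\vartheta(r)-\vartheta(\rho))\le\frac{r\log(\rho/r)}{1+\log(1/\rho)}\le\rho\,e^{-\vartheta(\rho)}.\tag{25}$$

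Put $b(s):=4s-3$. For $|a|\le1$, define $P(s,a)$ and its average $\bar P(s)$ by

$$-\partial_sP=aP+b(s),\quad P(1,a)=0,\qquad\bar P(s):=\frac1{2\pi}\int_0^{2\pi}P(s,\cos\alpha)\,d\alpha.$$

Then $|P|\le e\int_0^1|b|<4$. Let $U:=[-\frac13,\frac13]$ and

$$\omega(u):=\frac{72\,|u|}{1+\vartheta(3|u|)},\qquad\omega(0):=0.$$

For $u>0$ we have $\omega'(u)=72(\eta-\eta')(\log\frac1{3u})$, where $\eta(r):=1/(1+\log(1+r))$ is decreasing and convex. Hence $\omega$ is convex and $C^1$ on $U$, with $\omega'(0)=0$.

Consider the following problem, with scalar states and zero boundary data:

$$\begin{gathered}\text{minimize }J(u)=\int_Q\big(-b(s)x^h+\bar P(s)x^v+\omega(u)\big),\\ \partial_sx^h=x^h\cos\big(t\,\vartheta(|x^h|)\big)+x^v,\qquad\partial_tx^v=u\in U.\end{gathered}\tag{26}$$

The nonlinear term is defined as zero at $x^h=0$. By (25), assumption (A) holds. The dynamics are affine and the cost is convex in the control, as required in the discrete maximum principle of Studniarski (1998).

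**THEOREM 5.1** *The control $\bar u=0$ is the unique global solution of (26). However, suppose that $a\in L^1(Q)$, $\lambda\ge0$ and $p=(p^h,p^v)\in L^1$ satisfy*

$$-\partial_sp^h=a\,p^h+\lambda b,\qquad-\partial_tp^v=p^h-\lambda\bar P$$

*along almost every horizontal and vertical line, respectively. If the maximum condition (9) holds almost everywhere, then $\lambda=0$ and $p=0$.*

**Proof.** Let $u$ be a control with $\varepsilon:=\|u\|_1>0$. Then $\int_0^1|x^v(s,t)|\,ds\le\varepsilon$ for each $t$, and Gronwall's inequality gives $|x^h|\le3\varepsilon\le1$. Put $\theta:=\vartheta(3\varepsilon)$. By (25),

$$\partial_sx^h=x^h\cos(\theta t)+x^v+R,\qquad|R|\le3\varepsilon e^{-\theta}\le\frac{3\varepsilon}{1+\theta}.$$

Multiply by $P(s,\cos\theta t)$ and integrate by parts in $s$. This gives $\int_Qbx^h=\int_QP\,(x^v+R)$, and hence

$$J(u)-\int_Q\omega(u)=\int_Qu(s,\tau)\Big[\int_\tau^1\big(\bar P(s)-P(s,\cos\theta t)\big)dt\Big]ds\,d\tau-\int_QPR.$$

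The inner integrand is bounded by $8$. For $\theta>0$, it has period $2\pi/\theta$ and mean zero. The bracket is therefore at most $8(1+2\pi)/(1+\theta)<59/(1+\theta)$ in absolute value. So the right-hand side is at least $-71\varepsilon/(1+\theta)$.

By Jensen's inequality, $\int_Q\omega(u)\ge\omega(\varepsilon)=72\varepsilon/(1+\theta)$. Thus $J(u)>0=J(0)$.

Condition (9) says that $p^vu-\lambda\omega(u)$ is maximal at $u=0$. Hence $p^v=0$, and so $p^h=\lambda\bar P$. Suppose that $\lambda>0$. Then, almost everywhere,

$$a(s,t)\bar P(s)=-\bar P'(s)-b(s)=\frac1{2\pi}\int_0^{2\pi}P(s,\cos\alpha)\cos\alpha\,d\alpha=:P_1(s).\tag{27}$$

With $\sigma=1-s$, we have

$$P(s,\cos\alpha)=\sum_{j\ge0}\frac{\sigma^{j+1}\cos^j\alpha}{(j+1)!}\Big(1-\frac{4\sigma}{j+2}\Big).$$

Only odd $j$ contribute to $P_1$, so $P_1>0$ for $0<\sigma<3/4$. Only even $j$ contribute to $\bar P$. At $\sigma=1/2$ we get $\bar P>0$, while at $\sigma=3/4$

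$$\bar P\le-\tfrac38+\sinh\tfrac34-\tfrac34<0.$$

Thus the smooth function $\bar P$ has a zero $s_0$ at which $P_1(s_0)>0$. By (27), $|a(s,t)|$ is bounded below by a positive multiple of $|s-s_0|^{-1}$ near $s_0$. This contradicts $a\in L^1(Q)$. ∎

The randomized adjoint $p^h=P(s,\cos2\pi\alpha)$, $p^v=0$ does satisfy Theorem 3.1 for this problem. We now show that any randomized adjoint can be forced in this way, after adding two linear integrators to the system.

**THEOREM 5.2** *Let $K(s,t)$ be a measurable, uniformly bounded family of nonempty compact convex sets of $(n+1)\times n$ matrices. Let $\bar p$ be the mean of the randomized adjoint of $(A,1)$, for some measurable field $A(s,t,\alpha,\beta)\in K(s,t)$. Then there are*

- *a map $\Phi:Q\times\mathbb R^n\to\mathbb R^{n+1}$ satisfying (A), with $\Phi(s,t,0)=0$ and $\partial_x\Phi(s,t,0)\subset K(s,t)$ almost everywhere, and*
- *a convex $C^1$ function $\omega$ on $[0,1]$, with $\omega(0)=\omega'(0)=0$,*

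*such that $\bar u=0$ is the unique global solution of the problem*

$$\begin{gathered}\text{minimize }J(u)=\int_Q\big(\Phi^f(x)+(\bar p\mid z^v)+\omega(|u|)\big),\\ Dx=\Phi^\varphi(x)+z^v,\qquad\partial_sz^h=u,\qquad\partial_tz^v=z^h,\qquad|u|\le1,\end{gathered}\tag{28}$$

*where $z^h,z^v,u\in\mathbb R^n$ and the boundary data are zero. For every adjoint of (28), ordinary or randomized, that satisfies (9) with $\lambda=1$, the component belonging to $x$ has mean $\bar p$.*

**Proof.** *Step 1: a path of linear systems.* For functions on $Q$, put

$$[q]:=\max_{(\sigma,\tau)\in Q}\Big|\int_\sigma^1\!\!\int_\tau^1q\,dt\,ds\Big|.$$

We construct fields $A_\theta(s,t)\in K(s,t)$, $\theta\ge0$, which are $1$-Lipschitzian in $\theta$ and whose ordinary adjoints $p_\theta$ satisfy $[p_\theta-\bar p]\to0$ as $\theta\to\infty$.

Extend $A$ periodically in $(\alpha,\beta)$ and mollify it in these variables with radius $\delta\in(0,1]$. The resulting field $A^\delta$ has values in $K(s,t)$. It is locally Lipschitzian in $(\delta,\alpha,\beta)$, uniformly in $(s,t)$, and $A^\delta\to A$ in $L^1$ as $\delta\to0$. Let $p^\delta$ be its randomized adjoint. By Lemma 2.1, $[\bar p^\delta-\bar p]\to0$.

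The first equation in (4) is a linear differential equation whose data are periodic and Lipschitzian in $\alpha$. The same holds for the second equation and $\beta$. Hence $p^\delta$ and $r:=(A^\delta)^T\hat p^\delta$ are periodic and Lipschitzian in the labels.

For real $N>0$, let $p^{\delta,N}$ be the ordinary adjoint of the field $A^\delta(s,t,Nt,Ns)$. Substitute $q_N(s,t):=p^\delta(s,t,Nt,Ns)$ into the integral equation for $p^{\delta,N}$. The horizontal component of the residual is

$$\int_s^1\Big[\int_0^1r^h(\sigma,t,Nt,\beta)\,d\beta-r^h(\sigma,t,Nt,N\sigma)\Big]d\sigma.$$

It tends to zero boundedly as $N\to\infty$. Indeed, for a fixed third argument $\alpha$, this follows from the Riemann–Lebesgue lemma after uniform approximation by trigonometric polynomials in $\beta$. The convergence is uniform in $\alpha$ by equicontinuity. The vertical component behaves in the same way, and the same argument gives $[q_N-\bar p^\delta]\to0$.

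By Lemma 2.1, $[p^{\delta,N}-\bar p^\delta]\to0$ as $N\to\infty$. That lemma also gives equicontinuity in $\delta$, so the convergence is uniform for $\delta$ bounded away from zero.

Choose $N_j\uparrow\infty$ so that $[p^{\delta,N}-\bar p^\delta]\le1/j$ whenever $\delta\ge1/(j+1)$ and $N\ge N_j$. Let $(\delta,N)$ run along the polygonal path

$$\cdots\to(1/j,\,N_j)\to(1/(j+1),\,N_j)\to(1/(j+1),\,N_{j+1})\to\cdots.$$

A sufficiently slow parametrization of this path by $\theta\in[0,\infty)$ gives the fields $A_\theta$.

*Step 2: the nonlinear system.* Put $\Phi(s,t,x):=A_{\vartheta(|x|)}(s,t)\,x$ and $\Phi(s,t,0):=0$. By (25), the Jacobian of $\Phi$ at $x\ne0$, where it exists, differs from $A_{\vartheta(|x|)}$ by at most $e^{-\vartheta(|x|)}$. Thus $\Phi$ satisfies (A), and $\partial_x\Phi(s,t,0)\subset K(s,t)$.

Let $\varepsilon:=\|u\|_1>0$. Since $z^v(s,t)=\int_0^s\int_0^tu$, we have $|z^v|\le\varepsilon$. Lemma 2.1 then gives $|x|\le C\varepsilon$. For small $\varepsilon$, put $\theta:=\vartheta(C\varepsilon)$. By (25), $\Phi(x)=A_\theta x+R$ with $|R|\le C\varepsilon e^{-\theta}$. Formula (3) gives

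$$\int_Q\big(\Phi^f(x)+(\bar p\mid z^v)\big)=\int_Q(\bar p-p_\theta\mid z^v)-\int_Q(\hat p_\theta\mid R).$$

By Fubini's theorem, the first term on the right is at most $\varepsilon[\bar p-p_\theta]$ in absolute value. The left-hand side is therefore $o(\varepsilon)$ as $\varepsilon\to0$, uniformly in $u$. It is also $O(\varepsilon)$ for all controls.

Its absolute value is thus at most $\varepsilon\zeta(\varepsilon)$, for some continuous strictly increasing function $\zeta$ on $[0,2]$ with $\zeta(0)=0$. Put $\omega(r):=\int_0^{2r}\zeta$. By Jensen's inequality,

$$\int_Q\omega(|u|)\ge\omega(\varepsilon)>\varepsilon\zeta(\varepsilon).$$

Hence $J(u)>0=J(0)$.

*Step 3: the multiplier.* Let $\pi,q^h,q^v$ be the adjoint components belonging to $x,z^h,z^v$. Condition (9) gives $q^h=0$. The averaged equations for $q^h$ and $q^v$ are

$$-\partial_s\bar q^h=\bar q^v,\qquad-\partial_t\bar q^v=\bar\pi-\bar p.$$

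Therefore $\bar q^v=0$ and $\bar\pi=\bar p$. ∎

**REMARK 5.1** *Randomization may be needed even when the partial generalized gradient of $\varphi^h$ in $x^h$ is a singleton. Take $n_1=n_2=1$, and let $K$ consist of the matrices with rows $(0,a)$, $(0,0)$, $(a',0)$, where $|a|,|a'|\le1$. The choice $a=a'=\operatorname{sgn}(\alpha-\frac12)$ gives $\bar p=(0,-(1-s)(1-t))$. This is not an ordinary adjoint for $K$, because in (2) the equality $p^h=0$ forces $p^v=0$. Theorem 5.2 therefore gives another counterexample, in which the only partial generalized gradients that can be multivalued at the optimum are those of $\varphi^h$ in $x^v$ and of the cost in $x^h$.*
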